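# Near-optimal inference and learning at any treewidth for regular max-stable cumulative distribution networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A cumulative distribution network (CDN) writes a joint distribution function as a product of local ones. The junction tree method for its conditional distributions and likelihood gradient takes time exponential in the treewidth. We show that for networks of extreme-value type almost nothing is lost, on any graph, by looking at a bounded number of variables at a time. We assume that the local functions are max-stable with known marginal scales, have a bounded number of arguments, and satisfy a one-sided smoothness condition, as logistic functions do. Suppose also that the margins of each function enter the product with at least a fixed weight, and that data are censored below a fixed quantile. Then for every $\varepsilon>0$ there is an order $K$, independent of the graph and of the number $n$ of variables, such that sums of functions of $K$ variables retain a fraction $1-\varepsilon$ of the Fisher information in every parameter direction. Such sums also approximate every conditional exceedance probability in mean square. For finely rounded data, a linear system built from values of the distribution function finds these approximations, in polynomial time for fixed $\varepsilon$. At the cost of a small additive error, the condition on margins can be dropped with $K$ polylogarithmic in $n$, and the censoring as well with $K=n^{o(1)}$. We also show that general pairwise CDNs have no such guarantee, and that for worst-case data the gradient is NP-hard to approximate even within our class.

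## 1 Introduction

Models for multivariate extremes are usually specified through a cumulative distribution function (CDF). Their densities are much harder to obtain, since the CDF must be differentiated once in every variable. Cumulative distribution networks [10] organize this computation by writing the CDF as a product of local functions on a graph. Huang, Jojic and Meek [11] gave an exact junction tree algorithm, JDiff, for the mixed derivatives and their parameter gradients, and used it to fit loopy networks of logistic functions to rainfall and influenza data. Its cost is exponential in the treewidth, and they closed by asking for faster approximate methods.

Several such methods exist. Silva [20] samples auxiliary variables for CDNs. The literature on max-stable models offers stochastic EM [12], pairwise and higher-order composite likelihoods [16, 4], and Vecchia likelihoods [13]. In these works the statistical price of the approximation for max-stable models is assessed mainly by simulation, and we know of no bound on it that is uniform over graphs. Conditional independence does not help, since for max-stable laws with a positive continuous density it forces independence [17]. With bivariate max-stable functions the density is a weighted sum over matchings, for which Markov chain methods are available [14]. With three arguments per function it becomes a sum over hypergraph matchings.

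The underlying question is how much information in the full likelihood cannot be reached through low-dimensional margins. In other high-dimensional problems the answer is often "most of it". The failure of low-degree polynomials is standard evidence of a gap between statistically optimal and efficient inference [9, 19], and such gaps have been linked to jumps in the optimal estimation error [22]. Low-degree polynomials fail in this way in group testing [5], where, as in a CDN, each observation is a maximum of independent causes.

In this paper we prove that there is no such gap for a class of max-stable CDNs. We treat networks whose functions have bounded arity and satisfy a one-sided smoothness condition. We further assume a *leak*, meaning that the margins of each function also appear in the product with at least a fixed weight, and censoring below a fixed quantile. We then show that statistics of bounded order approximate the log-likelihood gradient to arbitrarily small relative mean-square error, and every conditional exceedance probability to arbitrarily small mean-square error (Theorem 3.1). There is no condition on treewidth, degree or girth, and dependence need not be weak. Corollary 3.6 removes the leak and the censoring, at the cost of a slowly growing order and an additive error. For rounded data, Algorithm 1 computes the approximations without differentiating in any variable. All errors are averages over data drawn from the model. The orders we obtain are very large, so the results concern what is possible in polynomial time and do not yet give a practical method.

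The proof represents a statistic by a ratio of distribution functions. These ratios form a reproducing kernel Hilbert space, as in Parzen's treatment of unbiased estimation [18]. We show that a large shift of all variables nearly annihilates whatever is invisible to low-order margins, and carry this conclusion to small shifts by analytic continuation. The idea of turning a bound on a complex domain into a low-order approximation comes from Barvinok's interpolation method [3]. The new ingredients are the operators that provide the continuation and the bounds on them, which do not depend on the graph.

## 2 Max-stable cumulative distribution networks

Let $V$ be a set of $n$ variables. A CDN has the CDF $F(z)=\prod_{s\in S}\phi_s(z_{\mathcal N(s)})$, where each $\phi_s$ is a CDF of the variables in $\mathcal N(s)\subseteq V$. Inequalities, maxima $\vee$ and minima $\wedge$ of vectors are coordinatewise. We write $\mathbf 1$ for the all-ones vector and $\mathbf e_v$ for a unit vector.

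**Definition 2.1.** *Let $k,\kappa\ge1$. A CDN is $(k,\kappa)$-regular if every function has at most $k$ arguments and the form $\phi_s(z)=\exp\big(-\int_{y\not\le z}\lambda_s(y)\,dy\big)$, where the integral is finite and $\lambda_s\ge0$ satisfies*

$$\lambda_s(y+t\mathbf 1)=e^{-t}\lambda_s(y),\qquad \lambda_s(y+t\mathbf e_v)\ge e^{-\kappa t}\lambda_s(y)\tag{1}$$

*for all $y\in\mathbb R^{\mathcal N(s)}$, $v\in\mathcal N(s)$ and $t\ge0$.* $\square$

The first condition is max-stability, with Gumbel margins of unit scale. The second is the smoothness condition. The logistic function of $d$ arguments,

$$\phi(z)=\exp\Big(-\Big(\sum_v e^{-(z_v-m_v)/\alpha}\Big)^{\alpha}\Big),\qquad 0<\alpha<1,$$

has $\lambda(y)\propto\prod_v e^{-(y_v-m_v)/\alpha}\big(\sum_v e^{-(y_v-m_v)/\alpha}\big)^{\alpha-d}$. It therefore satisfies (1) with $\kappa=1/\alpha$, whatever its locations $m_v$. The networks of [11] are thus regular, after rescaling, when each variable has the same scale in all of its functions. Throughout, $C$ denotes a constant that depends only on $k$ and $\kappa$ and may change between occurrences.

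Extend each $y\in\mathbb R^{\mathcal N(s)}$ by $-\infty$ outside $\mathcal N(s)$, and let $\Lambda$ be the sum of the measures $\lambda_s(y)\,dy$. Then $F$ is the CDF of the maximum $Z$ of the points of a Poisson process with intensity $\Lambda$. Each point can be read as an event, such as a storm, that affects at most $k$ sites.

**Definition 2.2.** *Let $\bar\Lambda$ be the intensity obtained when every $\phi_s$ is replaced by the product of its margins over all nonempty subsets of $\mathcal N(s)$. The CDN has leak $\eta\in(0,1]$ if $\eta\bar\Lambda\le\Lambda$.* $\square$

For $k=2$ this says that a univariate function carries a fraction $\eta$ of each variable's intensity. Any regular network acquires leak $q^{k-1}$, and stays regular, if each event misses each of its sites independently with probability $q$. For logistic functions this gives an asymmetric logistic model [21].

Integrating out coordinates preserves (1). Moreover, the measure $\bar\Lambda$ of the marginal network on $A\subseteq V$ is at most the projection of $\bar\Lambda$ to $A$. So marginal networks have the same $k$, $\kappa$ and $\eta$.

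### 2.1 Recorded data and the two tasks

Each variable is censored below a threshold, which we place at $0$ by translation. We assume

$$P(Z_v\le0)\ge e^{-u}\quad\text{for all }v,$$

where $u\ge3$. Thus $u$ is a constant whenever the thresholds are at or above some fixed quantile. The recorded value $X_v$ is $Z_v\vee0$, rounded up to a multiple of a mesh $\Delta$. We allow $\Delta=0$, which means no rounding.

Let $\mathcal X=\{0,\Delta,2\Delta,\dots\}\cup\{\infty\}$, or $\mathcal X=[0,\infty]$ if $\Delta=0$. Then $P(X\le x)=F(x)$ for $x\in\mathcal X^V$. We wish to compute two kinds of target $g$.

- **Learning.** The network belongs to a family $F_{\boldsymbol\theta}$ whose members all satisfy the first condition in (1), and the law of $X$ is differentiable in quadratic mean in $\boldsymbol\theta$. The target is $g=\mathbf a^\top\nabla_{\boldsymbol\theta}\log P(X\mid\boldsymbol\theta)$ for a direction $\mathbf a$. Its second moment is $\mathbf a^\top\mathcal I\mathbf a$, where $\mathcal I$ is the Fisher information.
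- **Inference.** Given $A\subset V$, $o\notin A$ and $c\in\mathbb R$, the target is $g=P(Z_o>c\mid X_A)$. For this task all constructions below refer to the marginal network on $A$.

A *statistic of order $K$* is a sum of square-integrable functions, each depending on at most $K$ recorded variables. We write $g_K$ for the orthogonal projection of $g$ on the closure of these statistics, $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_4$ for the $L^4$ norm. The covariance matrix $\mathcal I_K$ of the projected gradient is the information available to estimating equations of order $K$.

Let $\mu$ be the image of $\Lambda$ under $y\mapsto y\vee0$. Here and below, mass at the origin is discarded. The definitions give the following properties.

- **(M1)** Points of $\mu$ have at most $k$ positive coordinates. The restriction $\mu_v$ of $\mu$ to $\{y_v>0\}$ has mass at most $u$, and $y_v$ has no atoms under $\mu_v$.
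- **(M2)** The image of $\mu$ under $y\mapsto(y-t\mathbf 1)\vee0$ is $e^{-t}\mu$ for $t\ge0$.
- **(M3)** The image of $\mu_v$ under $y\mapsto y+\tau\mathbf e_v$ is at most $e^{\kappa\tau}\mu_v$ for $\tau\ge0$.
- **(M4)** Replace each point of $\mu$ by all the points obtained by setting a subset of its positive coordinates to zero. If the leak is $\eta$, the resulting measure is at most $\mu/\eta$.

### 2.2 Inference and learning as projection

Put $I_x=1\{X\le x\}/F(x)$. For a complex-valued $g\in L^2(X)$, define its *symbol*

$$\Psi_g(x)=E[gI_x]=E[g\mid X\le x],\qquad x\in\mathcal X^V.$$

The two targets are hard to evaluate, but their symbols are explicit:

$$\Psi_g(x)=\mathbf a^\top\nabla_{\boldsymbol\theta}\log F(x)\quad\text{(learning)},\qquad \Psi_g(x)=1-\frac{P(Z_o\le c,\ Z_A\le x)}{P(Z_A\le x)}\quad\text{(inference)}.\tag{2}$$

The same construction applies when $\mu$ is replaced by any finite intensity $\nu$ on $[0,\infty)^V$. Then

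$$E[I_xI_{x'}]=\frac{F(x\wedge x')}{F(x)F(x')}=G_\nu(x,x'):=\exp\nu\{y:\ y\not\le x,\ y\not\le x'\}.\tag{3}$$

The $I_x$ span a dense subspace of $L^2(X)$. Hence $g\mapsto\Psi_g$ is an isometry onto the Hilbert space $\mathcal H_\nu$ with reproducing kernel $G_\nu$. Statistics of mean zero correspond to the subspace $\mathcal H^0_\nu$ of symbols that vanish at $\infty\mathbf 1$, whose kernel is $G_\nu-1$.

Write $\preceq$ for the positive semidefinite order on kernels. The exponent in (3) is positive semidefinite. The exponential series and the Schur product theorem therefore give

$$G_{\nu+\nu'}=G_\nu G_{\nu'}\succeq G_\nu,\qquad G_{a\nu}-1\succeq a(G_\nu-1)\quad(a\ge1).\tag{4}$$

In particular, adding intensity cannot increase the norm of a symbol.

All our operators $\Omega$ are finite linear combinations of substitutions in the argument of $\Psi$. Let $\Omega[G]$ be the kernel obtained by applying $\Omega$ to the first argument of $G$ and its complex conjugate to the second. We use the standard criterion [2] that $\Omega$ has norm at most $M$ from the space with kernel $G$ to the space with kernel $G'$ if and only if $\Omega[G]\preceq M^2G'$.

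Call $x$ *sparse* if at most $K$ of its coordinates are finite. Then $g$ is orthogonal to all statistics of order $K$ exactly when $\Psi_g$ belongs to

$$\mathcal Z=\{\Psi\in\mathcal H_\mu:\ \Psi(x)=0\text{ for all sparse }x\}.$$

Consequently $\|g_K\|$ is the least norm of a symbol that agrees with $\Psi_g$ at the sparse points.

## 3 Low-order approximation on arbitrary graphs

Our main result is the following.

**Theorem 3.1.** *Consider a $(k,\kappa)$-regular CDN with leak $\eta$, on any graph, recorded as in Section 2.1. Let $0<\varepsilon<1$, $0\le\Delta\le\varepsilon^2/(512k\kappa)$ and*

$$K\ge\exp\big(C\varepsilon^{-2}+C\log^2u\big)\,\log^C(e/\eta).\tag{5}$$

*(a) Every learning target satisfies $\|g-g_K\|^2\le\varepsilon\|g\|^2$. Equivalently, $\mathcal I_K\succeq(1-\varepsilon)\mathcal I$.*

*(b) Every inference target satisfies $\|g-g_K\|^2\le\varepsilon\,P(Z_o>c)$.*

The error in (a) is relative, so the bound also covers directions in which the data carry very little information. The error in (b) shrinks with the probability of the event being predicted.

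For finite $t\in\mathcal X$, define the shift $U_t\Psi(x)=\Psi(x+t\mathbf 1)$. It corresponds to one step of a max-autoregression [6], in which all values are lowered by $t$ and fresh events restore the distribution. By (M2), $U_t[G_{a\mu}]=G_{ae^{-t}\mu}$. Hence

$$U_t:\mathcal H_{a\mu}\to\mathcal H_\mu\ \text{ is a contraction whenever }a\le e^t.\tag{6}$$

Let $\rho(t)\le1$ be the norm of $U_t$ restricted to $\mathcal Z\subseteq\mathcal H_\mu$. We shall see that a small shift barely changes either target. The main work is to show that it nearly annihilates $\mathcal Z$.

**Theorem 3.2.** *Consider a $(k,\kappa)$-regular CDN with leak $\eta$, recorded as in Section 2.1. If $t\in\mathcal X\cap(0,1]$ and $\Delta\le t/(16k\kappa)$, then*

$$\rho(t)\le e^{-K/K_0},\qquad K_0=\exp\big(C/t+C\log^2u\big)\,\log^C(e/\eta).$$

### 3.1 Operators that act on one variable

Fix a finite positive $\tau\in\mathcal X$. Let $R_v$ replace the argument $x_v$ of a symbol by $\infty$, and let $D_v$ replace it by $(x_v-\tau)\vee0$. For complex $w$, put

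$$W_{v,w}=R_v+w(1-R_v),\qquad \Omega_{v,w}=1+w(D_v-1).$$

We first consider a model in which every event reaches $v$.

**Lemma 3.3.** *Let $\nu$ be carried by $\{y_v>0\}$, have mass $m<\infty$, and give $y_v$ no atoms. Let $\nu^-$ be its image when $y_v$ is set to zero, and $\nu^+$ its image under $y\mapsto y+\tau\mathbf e_v$.*

*(i) For $|w|\le2$, the operator $W_{v,w}:\mathcal H^0_\nu\to\mathcal H^0_{\nu+\nu^-}$ has norm at most $5$.*

*If $\nu^+\le L\nu$ with $L\ge1$, then also:*

*(ii) $\Omega_{v,w}:\mathcal H^0_\nu\to\mathcal H^0_{L\nu}$ has norm at most $|w|+|1-w|$.*

*(iii) $\Omega_{v,w}:\mathcal H^0_\nu\to\mathcal H^0_{\nu}$ has norm at most $1+6\sqrt L\,e^m|w|$.*

*Proof.* From (3), $R_v[G_\nu]=G_{\nu^-}$. Since $y_v>0$, we also have $D_v[G_\nu]=G_{\nu^+}$. By (4), the identity and $R_v$ are contractions between the spaces in (i), and the identity and $D_v$ are contractions between the spaces in (ii). The triangle inequality gives both claims.

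For (iii), note that $D_v$ preserves the value at $\infty\mathbf 1$. It therefore suffices to show that $D_v$ has norm at most $5\sqrt Le^m$ on $\mathcal H_\nu$.

Let $\Pi$ be a Poisson process of intensity $\nu$, and regard $g$ as a function of $\Pi$. Conditioning on $X\le x$ deletes the points that are not below $x$. Thus $\Psi_g(x)=Eg(\Pi^x)$, where $\Pi^x=\{y\in\Pi:y\le x\}$. For a configuration $\xi$, let $\xi_{<b}$ consist of its points with $v$-coordinate less than $b$, and put

$$d(y,\xi)=g(\xi_{<y_v}\cup\{y\})-g(\xi_{<y_v}).$$

Adding the points in increasing order of $y_v$ gives $g(\Pi)=g(\emptyset)+\sum_{y\in\Pi}d(y,\Pi)$. The Mecke formula [15], $E\sum_{y\in\Pi}f(y,\Pi)=\int Ef(y,\Pi\cup\{y\})\,\nu(dy)$, applied to $\Pi^x$, now yields

$$\Psi_g(x)=g(\emptyset)+\int_{y\le x}E\,d(y,\Pi^x)\,\nu(dy).$$

For $y\le x$, the quantity $d(y,\Pi^x)$ does not change when $x_v$ is increased. Hence

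$$D_v\Psi_g(x)=g(\emptyset)+\int_{y+\tau\mathbf e_v\le x}E\,d(y,\Pi^x)\,\nu(dy).$$

Let $h=d\nu^+/d\nu$, so that $h\le L$ and $h(y)=0$ for $y_v\le\tau$. Define

$$H(y,\xi)=h(y)\,d(y-\tau\mathbf e_v,\xi),\qquad \tilde g(\xi)=g(\emptyset)+\sum_{y\in\xi}H(y,\xi).$$

By the Mecke formula again, $D_v\Psi_g(x)=E\tilde g(\Pi^x)$. So $D_v\Psi_g$ is the symbol of $E[\tilde g(\Pi)\mid X]$, and it remains to bound $\|\tilde g(\Pi)\|$.

For every $b$, the event that no point has $v$-coordinate at least $b$ has probability at least $e^{-m}$ and is independent of $\Pi_{<b}$. This gives the first of the bounds

$$E|g(\Pi_{<b})|^2\le e^m\|g\|^2,\qquad \int E|g(\Pi_{<y_v}\cup\{y\})|^2\,\nu(dy)\le e^m\|g\|^2,$$

and the second follows in the same way after decomposing $E|g(\Pi)|^2$ according to the highest point. In particular $|g(\emptyset)|\le e^{m/2}\|g\|$. In the norm of $L^2(\nu\times P)$,

$$\|H\|\le\sqrt L\,\|d\|\le\sqrt L\,e^{m/2}(1+\sqrt m)\|g\|.$$

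If $y_v$ is read as time, then $H$ is predictable. Write $\sum_{y\in\Pi}H=\int H\,d(\Pi-\nu)+\int H\,d\nu$. The first term has norm $\|H\|$ by the Itô isometry. The second has norm at most $\sqrt m\|H\|$ by Cauchy–Schwarz. Since $(1+\sqrt m)^2\le4e^{m/2}$,

$$\|\tilde g(\Pi)\|\le e^{m/2}\big(1+\sqrt L(1+\sqrt m)^2\big)\|g\|\le5\sqrt L\,e^m\|g\|.\qquad\square$$

Now put $W_w=\prod_vW_{v,w}$ and $\Omega_w=\prod_v\Omega_{v,w}$. Multiplying the bounds of Lemma 3.3 over $v$ would lose a factor exponential in $n$. Instead, we pay for the operator at $v$ by increasing the intensity of the events that reach $v$. Each event is then charged at most $k$ times.

**Lemma 3.4.** *Each of the following is a contraction from $\mathcal H_\mu$ to $\mathcal H_{a\mu}$:*

*(i) $W_w$, for $|w|\le2$ and $a=25^k/\eta$;*

*(ii) $\Omega_w$, for any $w$ and $a=e^{k\kappa\tau}(|w|+|1-w|)^{2k}$;*

*(iii) $\Omega_w$, for $|w|\le\sigma e^{-3u-\kappa\tau/2}/(12k)$ and $a=e^\sigma$, where $0<\sigma\le1$.*

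*Proof.* Let $B$ be $W_{v,w}$ or $\Omega_{v,w}$, and suppose that $B:\mathcal H^0_\nu\to\mathcal H^0_{\nu'}$ has norm at most $\sqrt b$, with $b\ge1$. Since $B$ fixes constants, (4) gives

$$B[G_\nu]=1+B[G_\nu-1]\preceq1+b(G_{\nu'}-1)\preceq G_{b\nu'}.$$

If $\nu_0$ is carried by $\{y_v=0\}$, then $G_{\nu_0}$ depends on neither $x_v$ nor $x'_v$. By the Schur product theorem,

$$B[G_{\nu+\nu_0}]=B[G_\nu]\,G_{\nu_0}\preceq G_{b\nu'+\nu_0}.\tag{7}$$

Starting from $\mu$, apply (7) to the variables one after another. At variable $v$, take $\nu$ to be the part of the current intensity on $\{y_v>0\}$, and $\nu_0$ the rest.

For (i), Lemma 3.3(i) replaces $\nu$ by $25(\nu+\nu^-)$. By (M1) and (M4), the final intensity is at most $25^k\mu/\eta$.

For (ii) and (iii), each step multiplies $\nu$ by a constant. The current intensity is therefore $\mu$ times a weight that depends only on which coordinates are positive, and (M3) gives $\nu^+\le L\nu$ with $L=e^{\kappa\tau}$. In (ii), Lemma 3.3(ii) allows the multiplier $L(|w|+|1-w|)^2$. In (iii) we use the multiplier $e^{\sigma/k}$. The mass of $\nu$ then never exceeds $e^\sigma u\le3u$, so Lemma 3.3(iii) bounds the norm by $1+\sigma/(2k)\le e^{\sigma/(2k)}$, as required. In both cases each point is multiplied at most $k$ times. $\square$

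### 3.2 From large shifts to small shifts

We use Hadamard's three-circles theorem for polynomials $P$ with values in a Hilbert space. It states that if $\|P\|\le\beta\le1$ on a disc of radius $r_1$ and $\|P\|\le1$ on the concentric disc of radius $r_3$, then on the disc of radius $r_2\in[r_1,r_3]$ we have $\|P\|\le\beta^{\log(r_3/r_2)/\log(r_3/r_1)}$.

**Lemma 3.5.** *Let $t\in\mathcal X$ be finite and positive, with $\Delta\le t/(16k\kappa)$. There is a finite $t'\in\mathcal X$ such that*

$$t'\ge\Big(1+\frac1{16k\kappa}\Big)t,\qquad \rho(t)\le\rho(t')^{1/Q(t)},\qquad Q(t)=Ce^{C/t}(1+u/t).$$

*Proof.* Choose $\tau$ with $\tau/2\in\mathcal X\cap[t/(16k\kappa),\,t/(8k\kappa)]$, and put $t'=t+\tau/2$. Fix $\Psi\in\mathcal Z$ of norm at most one, and consider the polynomial

$$P(w)=U_{t+\tau}\,\Omega_w\Psi.$$

Then $P(1)=U_t\Psi$.

*$P$ is bounded near $[0,1]$.* Put $r=(e^{t/(4k)}-1)/2$, so that $r\ge t/(8k)$. Within distance $r$ of $[0,1]$ we have $|w|+|1-w|\le e^{t/(4k)}$. Also $k\kappa\tau\le t/4$. Lemma 3.4(ii) and (6) therefore show that $P(w)$ lies in $\mathcal H_\mu$ and has norm at most one on this region. In particular, the coefficients of $P$ lie in $\mathcal H_\mu$.

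*$P$ is small near $0$.* Put $\sigma=\min(1,\tau/2)$ and $r_0=\sigma e^{-3u-\kappa\tau/2}/(12k)$. For $|w|\le r_0$, Lemma 3.4(iii) and (6) show that $U_{\tau/2}\Omega_w\Psi$ has norm at most one in $\mathcal H_\mu$. It belongs to $\mathcal Z$, because all the substitutions involved take sparse points to sparse points. Since $P(w)=U_{t'}(U_{\tau/2}\Omega_w\Psi)$,

$$\|P(w)\|\le\rho(t')\qquad(|w|\le r_0).$$

Note that $r_0\le\min(1,r/4)$ and $\log(1/r_0)\le C(u+t+1/t)$.

*Continuation to $w=1$.* Suppose first that $r>4$. Then $t>1$ and $\log r\ge t/(8k)$. The circles of radii $r_0,1,r$ about $0$ give $\|P(1)\|\le\rho(t')^{1/Q}$ with

$$Q=1+\frac{\log(1/r_0)}{\log r}\le C(1+u/t).$$

Suppose next that $r\le4$, so that $t\le9k$. The circles of radii $r_0,r/4,r$ bound $\|P\|$ by $\rho(t')^{1/\log(r/r_0)}$ on the disc of radius $r/4$ about $0$. Circles of radii $r/4,r/2,r$ let us move such a disc along $[0,1]$ by $r/4$, at the cost of halving the exponent. After $\lfloor4/r\rfloor$ moves the disc contains $1$. So we may take

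$$Q=2^{4/r}\log(r/r_0)\le Ce^{C/t}(1+u/t).$$

Taking the supremum over $\Psi$ finishes the proof. $\square$

*Proof of Theorem 3.2.* We first treat shifts $t_*\ge\ell:=\log(25^k/\eta)$. For $\Psi\in\mathcal Z$ of norm at most one,

$$W_w\Psi=\sum_{J\subseteq V}w^{|J|}\prod_{v\in J}(1-R_v)\prod_{v\notin J}R_v\,\Psi.$$

Terms with $|J|\le K$ use only values of $\Psi$ at sparse points, so they vanish. By Lemma 3.4(i) and (6), the polynomial $U_{t_*}W_w\Psi$ has norm at most one for $|w|\le2$. Divide it by $w^K$ and apply the maximum principle. Since $W_1$ is the identity, we obtain

$$\rho(t_*)\le2^{-K}\qquad(t_*\ge\ell).$$

Now start from $t_0=t$ and apply Lemma 3.5 repeatedly, obtaining $t_1,t_2,\dots$, until $t_m\ge\ell$. The sequence grows geometrically, so

$$m\le C\log(\ell/t),\qquad \sum_j\frac1{t_j}\le\frac Ct,\qquad \sum_j\log\Big(1+\frac u{t_j}\Big)\le C\log^2(u/t).$$

For the last bound, at most $C\log(u/t)$ terms have $t_j\le u$, and the others sum to at most $C$. It follows that $\sum_{j<m}\log Q(t_j)\le C(1/t+\log^2u+\log\ell)$. Finally, $\rho(t)\le2^{-K/\prod_{j<m}Q(t_j)}$ and $\ell\le C\log(e/\eta)$, which gives the claim. $\square$

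### 3.3 Inference and maximum-likelihood learning

*Proof of Theorem 3.1.* Choose $t\in\mathcal X\cap[\varepsilon^2/32,\varepsilon^2/16]$. By Theorem 3.2, a suitable constant in (5) ensures $\rho(t)\le\varepsilon/4$.

Let $\omega$ be the norm of $U_t\Psi_g-\Psi_g$ in $\mathcal H_\mu$. The symbol of $g-g_K$ lies in $\mathcal Z$, and $U_t$ is a contraction. Hence

$$\|g\|-\omega\le\|U_t\Psi_g\|\le\|g_K\|+\rho(t)\|g\|.$$

By Pythagoras' theorem,

$$\|g-g_K\|^2=\|g\|^2-\|g_K\|^2\le2\omega\|g\|+\tfrac\varepsilon2\|g\|^2.\tag{8}$$

(a) Every member of the family satisfies $\log F_{\boldsymbol\theta}(x+t\mathbf 1)=e^{-t}\log F_{\boldsymbol\theta}(x)$. By (2), $U_t\Psi_g=e^{-t}\Psi_g$. Thus $\omega\le t\|g\|$, and (8) gives the claim.

(b) Put $\pi=P(Z_o>c)=1-e^{-m}$, where $m=\Lambda\{y_o>c\}$. Let $N$ count the Poisson points with $y_o>c-t$, and define

$$f=1\{Z_o\le c\},\qquad f'=(1-e^{-t})^N.$$

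By the Poisson generating function and (1),

$$E[f'\mid Z_A\le x]=\exp\big(-e^{-t}\Lambda\{y_o>c-t,\ y_A\le x\}\big)=E[f\mid Z_A\le x+t\mathbf 1].$$

So $U_t\Psi_g-\Psi_g$ is the symbol of $E[f-f'\mid X_A]$. The same generating function gives $Ef^2=e^{-m}$ and $Eff'=Ef'^2=e^{-m(2-e^{-t})}$. Therefore

$$\omega^2\le E(f-f')^2=e^{-m}\big(1-e^{-m(1-e^{-t})}\big)\le tme^{-m}\le t\pi.$$

Since $\|g\|^2\le\pi$, (8) gives $\|g-g_K\|^2\le(2\sqrt t+\varepsilon/2)\pi\le\varepsilon\pi$. $\square$

The order (5) depends so weakly on $\eta$ and $u$ that we can afford a leak, and a censoring threshold, that are almost never seen in the data. This covers products of plain logistic functions.

**Corollary 3.6.** *Consider a $(k,\kappa)$-regular CDN on any graph, with no assumption of a leak. Let $0<\varepsilon<1$ and $0<\delta\le1/16$, and let $g$ be a target with $\|g\|_4<\infty$.*

*(i) For data recorded as in Theorem 3.1, its bounds on $\|g-g_K\|^2$ hold with $\delta\|g\|_4^2$ added, provided that*

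$$K\ge\exp\big(C\varepsilon^{-2}+C\log^2u\big)\log^C(n/\delta).$$

*(ii) If $Z$ is observed without censoring or rounding, they hold with $2\delta\|g\|_4^2$ added, provided that*

$$K\ge\exp\big(C\varepsilon^{-2}+C(\log\log(n/\delta))^2\big).$$

*Proof.* (i) Put $\beta=(\delta/5)^2$ and $\eta'=\beta/(2^knu)$. The network with intensity $\Lambda'=\Lambda+\eta'\bar\Lambda$ is regular, and its censoring level is at most $u+1$. It has leak $\eta'/2$, because $\overline{\Lambda'}\le(1+2^k\eta')\bar\Lambda\le2\bar\Lambda$. Its recorded data are $X'=X\vee Y$, where $Y$ is independent of $X$ and $P(Y\ne0)\le\beta$.

The statistic $g'=E[g(X)\mid X']$ has the same symbol as $g$. By (4), passing to $\Lambda'$ increases none of $\|g\|$, $\|g_K\|$ and $\omega$. So $\|g'\|^2-\|g_K\|^2\le\|g'\|^2-\|g'_K\|^2$ is at most the right side of (8).

To compare $\|g'\|$ with $\|g\|$, predict $g(X)$ by $\varphi(X')$, where $\varphi=g1\{|g|\le b\}$ and $b^2=\|g\|_4^2/\sqrt\beta$. Separating the cases $Y=0$ and $Y\ne0$ gives

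$$\|g\|^2-\|g'\|^2\le E\big(g(X)-\varphi(X')\big)^2\le\frac{\|g\|_4^4}{b^2}+2\beta(\|g\|^2+b^2)\le5\sqrt\beta\,\|g\|_4^2=\delta\|g\|_4^2.$$

(ii) Censor each variable at its $e^{-u}$ quantile, with $u=\log(n/\delta^2)$. The corresponding target for the censored data is $\tilde g=E[g\mid X]$. No variable is censored except on an event of probability at most $\delta^2$, so $\|g-\tilde g\|^2\le\delta\|g\|_4^2$ by Cauchy–Schwarz. Since $g-\tilde g$ is orthogonal to $\tilde g-\tilde g_K$, the claim follows by applying (i) to $\tilde g$. $\square$

### 3.4 The algorithm and its running time

For rounded data, formulas (2) and (3) supply the normal equations of the projection in closed form.

---

**Algorithm 1:** Inference and learning by projection.

**Input:** A CDN, a target $g$, a mesh $\Delta>0$, an order $K$ and a tolerance $\delta\in(0,1)$.

1. Let $T$ be the least multiple of $\Delta$ with $T\ge\log(nu/\delta^2)$.
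2. Let $\mathcal P$ consist of $\infty\mathbf 1$ and all $x\in\{0,\Delta,\dots,T\}^V$ with at most $K$ coordinates less than $T$.
3. Using (2), find any solution $(c_x)_{x\in\mathcal P}$ of
$$\sum_{x'\in\mathcal P}\frac{F(x\wedge x')}{F(x)F(x')}\,c_{x'}=\Psi_g(x),\qquad x\in\mathcal P.$$

**Output:** $\hat g(X)=\sum_{x\in\mathcal P}c_x\,1\{X\le x\}/F(x)$.

---

**Theorem 3.7.** *For a regular CDN recorded with $\Delta>0$, the output of Algorithm 1 satisfies*

$$\|g-\hat g\|^2\le\|g-g_K\|^2+\delta\|g\|_4^2.$$

*With $M=1+(1+nT/\Delta)^K$, the algorithm uses $O(M^2)$ evaluations of $F$, at most $M$ evaluations of (2), and $O(M^3)$ arithmetic operations.*

*Proof.* Step 3 solves the normal equations, so $\hat g$ is the projection of $g$ on the span of $\{I_x:x\in\mathcal P\}$. This span contains $g_K1\{X\le T\mathbf 1\}$. Hence

$$\|g-\hat g\|^2\le\|g-g_K\|^2+E\big[g^21\{X\not\le T\mathbf 1\}\big].$$

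By (M1) and (M2), $P(X\not\le T\mathbf 1)\le nue^{-T}\le\delta^2$, and Cauchy–Schwarz gives the error bound. The cost follows from $|\mathcal P|\le M$. $\square$

For fixed $k,\kappa,u,\varepsilon$ and $\eta$, the order in Theorem 3.1 makes the cost polynomial in $n$, $|S|$, $1/\Delta$ and $\log(1/\delta)$ on every graph. Without a leak, Corollary 3.6(i) makes it quasi-polynomial.

For learning, let $\hat{\mathbf g}_{\boldsymbol\theta}=\sum_x\mathbf c_xI_x$ be the vector of outputs for the coordinates of the gradient, and put

$$\hat{\mathcal I}=\sum_{x\in\mathcal P}\mathbf c_x\,\nabla_{\boldsymbol\theta}\log F(x)^\top.$$

Because $\hat{\mathbf g}$ is a projection on a space containing the constants, it has mean $\sum_x\mathbf c_x=0$ and covariance $\hat{\mathcal I}$. Suppose that $\mathcal I$ is nonsingular and $\|g\|_4\le b$ for all unit directions. Under the hypotheses of Theorem 3.1, the choice $\delta=\varepsilon\lambda_{\min}(\mathcal I)/b^2$ gives $\hat{\mathcal I}\succeq(1-2\varepsilon)\mathcal I$.

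Given $N$ independent observations and a $\sqrt N$-consistent initial estimate $\tilde{\boldsymbol\theta}$, take one scoring step:

$$\hat{\boldsymbol\theta}=\tilde{\boldsymbol\theta}+\hat{\mathcal I}(\tilde{\boldsymbol\theta})^{-1}\sum_{x\in\mathcal P}\mathbf c_x(\tilde{\boldsymbol\theta})\,\frac{F_N(x)-F_{\tilde{\boldsymbol\theta}}(x)}{F_{\tilde{\boldsymbol\theta}}(x)}.$$

Here $F_N$ is the empirical CDF. Assume that $\varepsilon<1/2$, that $F_{\boldsymbol\theta}$ is continuously differentiable in $\boldsymbol\theta$, and that the matrix in step 3 is nonsingular at the true parameter. A first-order expansion of $F_{\tilde{\boldsymbol\theta}}$ then cancels the initial error. As $N\to\infty$ for a fixed network, $\sqrt N(\hat{\boldsymbol\theta}-\boldsymbol\theta)$ is asymptotically normal with covariance

$$\hat{\mathcal I}^{-1}\preceq(1-2\varepsilon)^{-1}\,\mathcal I^{-1}.$$

This estimator is an instance of the optimally weighted method of moments [8], and related estimators are used for tail dependence [7]. What Theorem 3.1 adds is that moments of bounded order come arbitrarily close to the Cramér–Rao bound of the full likelihood, uniformly over graphs.

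## 4 Two limitations

We give two examples. The first shows that bounded arity alone does not make low-order statistics nearly sufficient. The second shows that averaging over the data is needed.

### 4.1 A network that is not max-stable

**Proposition 4.1.** *For $n=m^3$, $m\ge4$, there is a one-parameter family of pairwise CDNs on $n$ binary variables with $\mathcal I\ge4e^{-4}-o(1)$ as $m\to\infty$, but $\mathcal I_K\le4/m$ for all $K\le m/4$.*

*Proof.* Take a Poisson number of events, with mean $m$, each marking two independent uniform sites. Take a further Poisson number, with mean $\theta$, each marking one uniform site. Let $X_v$ indicate that $v$ is marked. If $x\in\{0,\infty\}^V$ has $i$ zeros, put $p=i/n$ and $q=1-(1-p)^2$. Then $F(x)=e^{-mq-\theta p}$, which is a pairwise CDN. We work at $\theta=1$, where the gradient has symbol $-p$.

Let $\chi=(-1)^{\sum_vX_v}$, and let $v$ be an independent uniform site. Then $\partial_\theta E\chi=-2E[\chi1\{X_v=0\}]$. With probability $1-O(1/m)$, all marks and $v$ fall on different sites, and $\chi$ is then the parity of the number of single events. So $\partial_\theta E\chi\to-2e^{-2}$, and $\mathcal I\ge(\partial_\theta E\chi)^2$ gives the lower bound.

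For the upper bound we construct a symbol of small norm that equals $p$ at the sparse points. Write $p=1-\sqrt{1-q}=\sum_{j\ge1}a_jq^j$, where $a_j\ge0$ and $\sum_ja_j=1$. Applying Cauchy–Schwarz to the pair events shows that the kernel (3) dominates $\exp(mq(x)q(x'))$. Hence $\sum_{j\le m}a_jq^j$ has squared norm at most $\sum_{j\le m}a_j^2j!/m^j\le1/m$.

For $i\le K$, the rest of the series is at most $(2K/n)^m$. By Newton interpolation it equals $\sum_{j\le K}b_j\binom ij$ there, with $|b_j|\le2^j(2K/n)^m$. The single events show that the kernel dominates $\prod_v(1+1\{x_v=x'_v=0\}/n)$, so $\binom ij$ has squared norm at most $\binom njn^j\le n^{2j}$. The interpolant therefore has norm at most $2(2n)^K(2K/n)^m\le m^{-1/2}$. Adding the two parts gives $\mathcal I_K\le4/m$. $\square$

### 4.2 Worst-case data

**Proposition 4.2.** *Fix $\Delta>0$. For some $\varepsilon_0>0$, it is NP-hard to approximate the log-likelihood gradient at a given data point to relative error $\varepsilon_0$. This holds for $(3,2)$-regular logistic CDNs with leak $1/4$ and $u=8$.*

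*Proof.* The minimum size $j^*$ of a vertex cover in a cubic graph is NP-hard to approximate within some constant factor [1]. Given such a graph, take its $n$ edges as variables. For each vertex, include the logistic function with $\alpha=1/2$ and zero locations on its three edges, together with all of its margins. This network has the stated parameters. Put $F_\theta=F^{e^\theta}$, and consider the observation $t\mathbf 1$, where $t=\Delta\lceil n^2/\Delta\rceil$.

This observation occurs exactly when no event exceeds $t$ and the events with coordinates in $(t-\Delta,t]$ together cover $V$. By (1), its probability is

$$\exp(-be^{\theta-t})\sum_ja_je^{j(\theta-t)}.$$

Here $b=O(n)$, and $j!\,a_j$ is the $\Lambda^{\otimes j}$-measure of the covering $j$-tuples of such events at $t=0$. We have $a_j=0$ for $j<j^*$, while $a_{j^*}\ge e^{-O(n)}$ and $\sum_jja_j\le e^{O(n)}$. The logarithmic derivative at $\theta=0$ is therefore $j^*+o(1)$. $\square$

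## 5 Discussion

For regular max-stable networks with a leak and censored data, treewidth does not limit the statistical accuracy that can be reached in polynomial time. Margins of bounded dimension contain nearly all of the Fisher information and nearly all of the predictive power. A CDN supplies those margins, and their covariances, by evaluating its CDF.

Several questions remain. Our order is exponential in $\varepsilon^{-2}$, and we do not know whether the running time can be made polynomial in $1/\varepsilon$. We approximate the gradient and conditional probabilities under the model, but not the likelihood value itself, and we prove nothing for misspecified data. The proof does not cover unknown marginal scales, the function-specific scales allowed in [11], or Hüsler–Reiss functions, which violate the second condition in (1). Finally, we do not know whether the slow growth of the order in Corollary 3.6 is necessary.
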